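# When Can a Campaign Replace an Experiment?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experiment that teaches an organization whom to treat also uses up some of its treatment capacity. We ask when the campaign can do the teaching itself. We study binary outcomes observed as the campaign runs, with known baseline probabilities. We assume that, among otherwise similar people, effects fall along the baseline ranking at a rate bounded above and below. A campaign is *broad* if everyone near the top of these rankings is worth treating. For broad campaigns, a rollout without randomization turns any effect learner into a treatment order. Its total loss, averaged over broad capacities, is at most a constant times one plus the learner's cumulative squared error. If effects belong to a finite class $\mathcal F$, this loss is $O(1+\log|\mathcal F|)$, whatever the population size $N$. In the worst case, a free experiment on $N$ additional people does no better in order, while every two-wave design loses order $\sqrt{N\log|\mathcal F|}$. For narrow campaigns, every policy can lose that much, up to a logarithmic factor, so a conventional experiment is nearly optimal in the worst case.

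**Keywords:** treatment prioritization, value of experimentation, sequential rollout, contextual bandits

## 1 Introduction

A retailer with a fixed number of coupons can send some at random, estimate who responds, and target the rest. A health plan with a fixed number of outreach calls can do the same. Either pays twice. Part of the budget goes to people chosen at random, and the remainder is allocated using estimates from a small sample.

Fernández-Loría, Hou, and Loría (2022) study what such an experiment adds to **baseline predictions** of untreated outcomes. They find that learning how people with the same baseline differ can take a very large sample, especially when many people are to be treated. They close by asking how much an organization should spend on learning when the experiment and the campaign share a budget.

*When does an organization need an experiment at all?* With the baseline known, every treated person is informative about effects, so a large campaign is also a large sample. The difficulty is selection. If the model underrates a group, the campaign skips that group and never sees the mistake. The usual remedy is to explore. For general models of effects, the usual guarantee is then a total loss of order $\sqrt N$ or more among $N$ people.

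We show that the baseline can remove this cost. Suppose that, holding other characteristics fixed, effects decline gradually and steadily as we move down the baseline ranking. They may depend on the other characteristics in any way. The answer then turns on whether the campaign is **broad**, meaning that people near the top of the ranking are worth treating whatever their other characteristics.

*Broad campaigns.* We introduce the **paced rollout**. It treats people in order of their estimated effects, but limits how quickly priority can fall along the baseline ranking. Averaged over broad capacities, its total loss is at most a constant times one plus the cumulative squared error of the estimates. This holds for any learner. For a finite class of effect functions, the bound does not grow with $N$, and it requires no linear structure or smoothness in the other characteristics.

*Narrow campaigns.* When some groups may have nobody worth treating, a responsive group can hide among them. We construct populations in which every policy loses order $\sqrt N$ at each fixed capacity below 10%. In the same populations, the paced rollout loses order $\log N$ on average over any fixed range of capacities above 10%.

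Table 1 summarizes the comparison.

**Table 1. Three ways to learn whom to treat.** Order of the worst-case total loss, averaged over a range of capacities. Effects lie in a class with $\log|\mathcal F|=d$, where $\log N\le d\ll N$, and decline at bounded rates along the whole ranking. Starred entries are sharp up to a factor $\sqrt{\log N}$.

| Source of data | Broad campaigns | Narrow campaigns |
|---|---|---|
| A free experiment on $N$ other people | $d$ | at most $d$ |
| An experiment paid from the budget, then deployment | $\sqrt{Nd}$ | $\sqrt{Nd}^{\,*}$ |
| The best sequential policy | $d$ | $\sqrt{Nd}^{\,*}$ |

## 2 Prioritization with a Shared Budget

There are $N\ge2$ people with independent and identically distributed characteristics $X_i$. The **baseline** $\theta(x)$, the outcome probability without treatment, is known. The **effect** $\beta(x)$ is unknown, and we write $\beta_i=\beta(X_i)$. Treating person $i$ reveals a binary outcome $Y_i$ with mean $\theta(X_i)+\beta_i$. Outcomes are independent given the characteristics.

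### 2.1 Measuring Loss

A **policy** sees everyone's characteristics and treats $k$ distinct people, one at a time. Each choice may use the outcomes seen so far. We call $k$ the **capacity** and the $k$th largest effect, $c_k$, the **cutoff**. The policy's **loss** is
$$R_k=\max_{|A|=k}\sum_{i\in A}\beta_i-\sum_{i\text{ treated}}\beta_i .$$
This is a total over the population, and people treated in order to learn count against the capacity. If one treatment order serves all capacities, then $N^{-2}\sum_kR_k$ is the gap between its Qini coefficient and that of the best order (Yadlowsky et al. 2025).

### 2.2 Depth, Profiles, and Broad Campaigns

Write $X=(S,Z)$. The **profile** $Z$ collects the characteristics other than the baseline. It can have any dimension, and no two people need share one. The **depth** $S$ is a person's percentile in the baseline ranking for their profile, with zero at the top. We take $S$ to be uniform on $[0,1]$ and independent of $Z$, as it is whenever the baseline is continuously distributed given the profile.

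**Assumption 1 (Steady decline).** There are constants $0<\rho\le1/2$ and $0<\ell\le L$ such that, for every profile $z$ and all $\rho\le s<s'\le1$,
$$\ell\,(s'-s)\le\beta(s,z)-\beta(s',z)\le L\,(s'-s).$$

We enlarge $L$ if necessary so that $L\ge2/\rho$. The rollout uses $\rho$ and $L$, but not $\ell$.

The threshold model of Fernández-Loría et al. gives an example. There $\theta=F(\mu)$ and $\beta=F(\mu+\delta)-F(\mu)$, where $F'$ is continuous, symmetric, and strictly decreasing away from zero. Let the shift $\delta\in[\delta_0,\delta_1]$, with $\delta_0>0$, be any function of the profile. Given the profile, let $\mu$ have a density bounded above and below on a compact interval strictly to the left of $-\delta_1/2$. Then $\partial\beta/\partial\mu=F'(\mu+\delta)-F'(\mu)$ lies between two positive constants, so Assumption 1 holds when higher baselines come first. It still holds if the shift also varies with $\mu$, provided $|\partial\delta/\partial\mu|$ is small enough.

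**Definition 1 (Broad capacity).** Let $\bar c=\inf\{\beta(s,z):s\le2\rho\}$, with the infimum also over profiles. Capacity $k$ is *broad* if $c_k<\bar c$, and *narrow* otherwise.

At a broad capacity, the top $2\rho$ of every profile should be treated. How much further each profile should be treated is unknown, and can differ widely across profiles.

### 2.3 Related Work

The closest model is the finite continuum-armed bandit of Gaucher (2020), in which each member of a pool can be chosen once. With one covariate and Lipschitz and margin conditions, she obtains loss of order $N^{1/3}$ up to logarithms, and slower rates in higher dimensions. We restrict effects along one direction and leave the rest to an arbitrary learner.

The closest general result is that of Foster and Rakhlin (2020). They turn an online learner with cumulative squared error $\mathcal E$ into a contextual bandit policy with regret of order $\sqrt{N\mathcal E}$ for two actions. Faster rates for general classes have relied on bounding the eluder dimension, disagreement coefficient, or star number of the class (Russo and Van Roy 2013; Foster et al. 2021). Our conditions concern only the true effect function.

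Exploration is known to be unnecessary in some special models. Examples are linear bandits with diverse covariates (Bastani, Bayati, and Khosravi 2021) and the censored newsvendor with continuous demand (Besbes and Muharremoglu 2013). Expanding outward from known good choices is the idea behind safe exploration (Sui et al. 2015). With finitely many profiles, our problem resembles a rotting bandit (Seznec et al. 2019).

Feit and Berman (2019) and Kawato and Sakaguchi (2026) size experiments that precede deployment. Casacuberta and Hardt (2026) show that coarse estimates allocate well when effects do not pile up at the cutoff. Our conversion from squared error to loss is a margin argument of that kind (see also Audibert and Tsybakov 2007). The new step is to bound the error of the treatment order by errors on the people being treated.

Section 3 presents the rollout, and Section 4 compares it with experiments. Proofs are in Appendix A.

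## 3 Learning from the Campaign

A **learner** maps the characteristics and outcomes of the people treated so far to an estimate $\hat\beta(\cdot)$ with values in $[-1,1]$. It may use independent randomness. Its estimates need not satisfy Assumption 1.

### 3.1 The Paced Rollout

Each person's priority is computed along a path from the top of their profile down to their own depth. Let $M=\lceil L\sqrt N\rceil$. For person $i$, define
$$J_i=\lceil MS_i\rceil,\qquad s_{ij}=S_i-\frac{J_i-j}{M}\quad(j=1,\dots,M),$$
so that step $J_i$ is the person's own depth. The **floor** $w(s)=3-2s/\rho$ makes the campaign start at the top of every profile. It plays no role beyond depth $2\rho$.

Person $i$ starts at step $j=1$ with priority $p=w(s_{i1})$. Until the capacity is used up, repeat the following.

1. Select the untreated person $i$ with the highest priority, breaking ties by index. Let $j$ and $p$ be their step and priority.
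2. If $j=J_i$, treat them and give the outcome to the learner.
3. Otherwise, compute $f=\max\{\hat\beta(s_{ij},Z_i),\,w(s_{ij})\}$ from the current estimate. Replace their priority by the point of $[p-2L/M,\;p]$ nearest to $f$, and move them to step $j+1$.

Step 3 is only a calculation and treats nobody. The rollout needs no control group and at most $NM$ evaluations of the estimate. Its treatment order does not depend on the capacity.

### 3.2 What the Rollout Loses

Imagine continuing until everyone is treated. Let $\hat\beta_i$ be the estimate of $\beta_i$ just before person $i$'s treatment. The learner's **cumulative error** is
$$\mathcal E=\mathbb E\sum_{i=1}^N(\hat\beta_i-\beta_i)^2 .$$

**Theorem 1 (Broad campaigns need no experiment).** *Under Assumption 1, for any learner, the paced rollout satisfies*
$$\mathbb E\Big[\frac1N\sum_{k\text{ broad}}R_k\Big]\le C(1+\mathcal E),\qquad \mathbb E\Big[\max_{k\text{ broad}}R_k\Big]\le CN^{1/3}(1+\mathcal E)^{2/3},$$
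*where $C$ depends only on $\ell$ and $L$, and an empty maximum is zero.*

To see why, suppose a profile's priority is wrong by $\Delta$. Priorities and effects both move at limited speeds, so this gap took a stretch of depth of order $\Delta/L$ to open. The gap can grow only where the estimate is wrong by at least as much. The learner has therefore been wrong throughout a stretch that the campaign has already covered, at a squared-error cost of order $\Delta^3/L$.

Once the estimate is right, the steady decline closes the gap within a depth of $\Delta/\ell$. The squared priority error along the way is of order $\Delta^3/\ell$. The two amounts are comparable, so a profile can be neglected only to the extent that the learner errs on people who are treated.

The theorem needs a learner that is accurate in the order the rollout chooses. Such learners exist whenever effects can be estimated from an ordinary experiment.

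**Corollary 1 (Choosing the learner).**

*(a) If $\beta$ belongs to a known finite class $\mathcal F$, the posterior mean under the uniform prior has $\mathcal E\le\frac12\log|\mathcal F|$.*

*(b) Take any estimator, and let $r_n(\beta)$ be its mean squared error over the population when trained on $n$ independently drawn treated people. Fix $\kappa\in(0,1/2)$. There is a learner, which may depend on $N$ and the distribution of $X$, such that*
$$\mathcal E\le1+\frac1\kappa\sum_{n=0}^{N-1}r_n(\beta)$$
*for every $\beta$ with $\kappa\le\theta+\beta\le1-\kappa$.*

By part (a), the average total loss stays bounded as the population grows. Part (b) holds separately for each $\beta$, so it preserves an estimator's adaptation to sparsity or smoothness. If $r_n(\beta)=O(n^{-a})$ with $0<a<1$, the rollout's average loss per person is $O(N^{-a})$. This matches the estimator's error rate after an experiment as large as the whole population.

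### 3.3 When People Arrive One at a Time

An advertiser often cannot choose the order in which users appear. Suppose each arrival must be treated or passed over at once, and each treatment has a known price $c$, measured in units of the outcome. The loss is then
$$T(c)=\sum_{i\text{ untreated}}(\beta_i-c)_++\sum_{i\text{ treated}}(c-\beta_i)_+ .$$
For each arrival, apply the priority updates at steps $1,\dots,J_i-1$ using the current estimate. Treat the person if the resulting priority is at least $c$.

**Proposition 1 (Arrivals).** *Under Assumption 1 with $c<\bar c$, this rule has $\mathbb E\,T(c)\le CN^{1/3}(1+\mathcal E)^{2/3}$. Here $\mathcal E$ sums over treated people only, and $C$ depends only on $\ell$ and $L$. Corollary 1(a) still applies.*

Under these conditions, the bound improves on the general contextual bandit rate $\sqrt{N\mathcal E}$ whenever $1\le\mathcal E=o(N)$.

## 4 What Experiments Can Add

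We first record what a conventional experiment achieves.

**Proposition 2 (Experiment, then deploy).** *Suppose $\beta$ belongs to a known finite class $\mathcal F$ and $\beta(X)$ has density at most $1/\ell$. Let $d=1+\log|\mathcal F|$. Treating $\min\{N,\lceil\sqrt{Nd}\rceil\}$ randomly chosen people first, and ranking the rest by a suitable estimate, gives $N^{-1}\sum_k\mathbb ER_k\le C\sqrt{Nd}$. A free experiment on $N$ other people gives $Cd$ instead. The constant depends only on $\ell$.*

The lower bounds below use populations whose effects fall with depth at a rate between $0.1$ and $0.3$ everywhere. These satisfy Assumption 1 for every $\rho$. A policy may know both the class and the capacity. Its *average loss on* $[u_1,u_2]$ is the mean of $\mathbb ER_k$ over the integers $k$ with $k/N\in[u_1,u_2]$.

**Theorem 2 (Limits on learning).** *Fix $0<u_1<u_2<0.1$. There are constants $\gamma,C>0$ such that the following holds for all integers $d\ge1$ and $N\ge Cd$. In each part, there is a class $\mathcal F$ such that every policy of the stated kind incurs the stated loss for some $\beta\in\mathcal F$.*

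*(a) Free experiments. With $|\mathcal F|=2^d$, a policy that also sees the treated outcomes of $N$ additional people from the population has average loss at least $\gamma d-C$ on $[0.48,0.52]$. For each $k$ in this range, another class of the same size forces $\mathbb ER_k\ge\gamma N^{1/3}d^{2/3}-C$.*

*(b) Two waves. With $|\mathcal F|=2^d+1$, a policy that treats one group, observes its outcomes, and then chooses all remaining recipients has average loss at least $\gamma\sqrt{Nd}-C$ on $[0.48,0.52]$.*

*(c) Narrow campaigns. With $\log|\mathcal F|\le d\log N$, any policy has average loss at least $\gamma\sqrt{Nd}-C$ on $[u_1,u_2]$.*

With $\rho=0.01$, the capacities in parts (a) and (b) are broad, except with probability exponentially small in $N$. Part (a) therefore shows that neither rate in Theorem 1 can be improved in general, even with free data. Part (b) covers any experiment designed in advance and followed by deployment. It also covers treating the obvious cases first and refitting once.

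In part (c), the fraction of people with effects at least $\bar c$ is at most $0.1+2\rho+O(\sqrt{d/N})$. Every fixed capacity above 10% is therefore broad with high probability when $\rho$ is small and $N/d$ is large. Taking $d=1$ gives the change from $\sqrt N$ to $\log N$ described in the introduction.

## 5 Discussion

Fernández-Loría et al. find that broad campaigns tend to need the most data before effect estimates pay off. Under steady decline, these are also the campaigns that can supply their own data. The case for a dedicated experiment is strongest when capacity is tight enough that entire profiles may go untreated.

Assumption 1 asks for more than a monotone relationship between the baseline and average effects, and its upper bound on the rate of decline cannot be dropped. If effects may fall abruptly within a profile, the loss in Theorem 2(c) returns at broad capacities (Appendix A.3).

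Our bounds are orders of magnitude. The constant in Theorem 1 grows as $\ell$ or $\rho$ shrinks, and we have not evaluated the rollout on data. The lower bounds concern worst cases, so particular narrow campaigns may be easy. Corollary 1(b) shows that a learner exists without providing a fast way to compute it.

Finally, the rollout needs a known baseline and outcomes that arrive while the campaign is running. Theorem 1 allows a learner that updates late or in batches, and charges the delay through $\mathcal E$. If no outcome arrives before the campaign ends, the data must come from elsewhere.

## Appendix A: Proofs

Constants may change from line to line, and logarithms are natural.

### A.1 Tools

The priority update is a rate limiter, a standard device in control. The first lemma bounds its tracking error with a cubic potential.

**Lemma A.1 (Tracking).** *Let $\ell/M\le b_{j-1}-b_j\le L/M$ for $2\le j\le M$, and let $f_1,\dots,f_M$ be any real numbers. Set $p_1=b_1$, and for $j\ge2$ let $p_j$ be the point of $[p_{j-1}-2L/M,\,p_{j-1}]$ nearest to $f_j$. Write $e_j=|p_j-b_j|$ and $v_j=|f_j-b_j|$. For every $n\le M$,*
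$$\sum_{j\le n}e_j^2\le\Big(1+\frac{2L}{\ell}\Big)\sum_{j\le n}v_j^2,\qquad e_n^3\le\frac{6L}{M}\sum_{j\le n}v_j^2 .$$

*Proof.* The difference $p_j-b_j$ changes by at most $2L/M$ per step, so $e_j-e_{j-1}\le2L/M$. Suppose $e_j>v_j$. There are two cases.

- If $p_j<b_j$, then $f_j>p_j$, so $p_j=p_{j-1}$. Hence $e_{j-1}\ge b_{j-1}-p_j\ge e_j+\ell/M$.
- If $p_j>b_j$, then $f_j<p_j$, so $p_j=p_{j-1}-2L/M$. Hence $e_{j-1}\ge p_{j-1}-b_{j-1}\ge e_j+L/M$.

In both cases $e_j-e_{j-1}\le-\ell/M$. By convexity, $e_j^3-e_{j-1}^3\le3e_j^2(e_j-e_{j-1})$. Summing and using $e_1=0$ gives
$$e_n^3+\frac{3\ell}{M}\sum_{j\le n:\,e_j>v_j}e_j^2\;\le\;\frac{6L}{M}\sum_{j\le n:\,e_j\le v_j}v_j^2 .$$
Both claims follow. ∎

**Lemma A.2 (From scores to loss).** *Let $B_1,\dots,B_N$ be independent and identically distributed on $[-1,3]$ with density at most $1/\ell$. Let $q_1,\dots,q_N$ be any random scores, and put $H=1+\mathbb E\sum_i(q_i-B_i)^2$. Let $R_k^B$ be the loss from treating people in nonincreasing order of $q_i$ when the effects are $B_i$. Then, with $C$ depending only on $\ell$,*
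$$\mathbb E\,\frac1N\sum_kR_k^B\le CH,\qquad \mathbb E\max_kR_k^B\le CN^{1/3}H^{2/3}.$$

*Proof.* Put $a_i=|q_i-B_i|$ and $Q=\sum_ia_i^2$, and let $B_{(k)}$ be the $k$th largest value. Match each untreated member $j$ of the true top $k$ with a distinct treated nonmember $i$. Then $B_i\le B_{(k)}\le B_j$ and $q_i\ge q_j$, so $B_j-B_i\le a_i+a_j$. Charging each pair to its member with the larger $a$ gives
$$R_k^B\le\sum_i2a_i\,\mathbf 1\{|B_i-B_{(k)}|\le2a_i\}.\tag{1}$$

Cover $[-1,3]$ by disjoint intervals of length $\ell\log N/N$. The number of $B_i$ in each is binomial with mean at most $\log N$. By Chernoff's bound, it exceeds $8\log N$ with probability at most $2^{-8\log N}$. Except with probability $C/N^2$, every interval of length $x$ therefore contains at most $8Nx/\ell+16\log N$ of the $B_i$. Since $R_k^B\le4N$, the exceptional event contributes at most a constant.

Outside that event, summing (1) over $k$ gives
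$$\frac1N\sum_kR_k^B\le\frac1N\sum_i2a_i\Big(\frac{32Na_i}{\ell}+16\log N\Big)\le\frac{64Q}{\ell}+32\log N\sqrt{\frac QN}\le C(1+Q).$$
For any $\Delta>0$, splitting (1) according to whether $a_i>\Delta$ gives
$$\max_kR_k^B\le\frac{2Q}{\Delta}+2\Delta\Big(\frac{32N\Delta}{\ell}+16\log N\Big).$$
Take $\Delta=(H/N)^{1/3}$, so that $N\Delta\ge N^{2/3}\ge\log N$, and take expectations. ∎

### A.2 Proofs for Section 3

Let $b(s,z)=\max\{\beta(s,z),w(s)\}$. For $s\le\rho$ we have $w\ge1$ and $b=w$. For $s\ge2\rho$ we have $w\le-1$ and $b=\beta$. Since $\ell(1-\rho)\le2$, the floor's rate of decline $2/\rho$ lies in $[\ell,L]$. The maximum of two functions that decline at rates in $[\ell,L]$ does so too. Thus $b(\cdot,z)$ declines at a rate in $[\ell,L]$ on all of $[0,1]$, and $b(X)$ has density at most $1/\ell$ on $[-1,3]$. Also,
$$b\ge\beta,\quad\text{with equality whenever }\beta<\bar c.\tag{2}$$

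**Proof of Theorem 1.** Let $q_i$ be person $i$'s priority when treated, and put $B_i=b(X_i)$. Priorities never rise, so people are treated in nonincreasing order of $q_i$.

*Step 1: a path independent of the person's place on it.* Fix $i$. The step $J_i$ is uniform on $\{1,\dots,M\}$. It is independent of $s_{i1}$, $Z_i$, the other people's data, and the learner's randomness, taken together.

Consider a modified run in which $i$ is never treated. Whenever selected, $i$ receives the priority update, and is removed after the update at step $M$. This run does not depend on $J_i$ or $Y_i$. Let $f_j$ be the value of $f$ used at step $j$, let $p_j$ be the priority after that step, and let $p_0$ be the initial priority. Put $b_j=b(s_{ij},Z_i)$. Since $s_{i1}\le1/M\le\rho$, we have $p_0=f_1=p_1=b_1$. Lemma A.1 applies to every realization of these sequences.

*Step 2: comparison with the actual run.* The two runs coincide until $i$ is selected at step $J_i$. Therefore
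$$q_i=p_{J_i-1},\qquad B_i=b_{J_i},\qquad f_{J_i}=\max\{\hat\beta_i,w(S_i)\}.$$
It follows that $v_{J_i}\le|\hat\beta_i-\beta_i|$ and $|q_i-B_i|\le e_{J_i}+2/\sqrt N$. Because $J_i$ is uniform and independent of the modified run,
$$\mathbb E\,e_{J_i}^2=\frac1M\,\mathbb E\sum_je_j^2\le\Big(1+\frac{2L}\ell\Big)\frac1M\,\mathbb E\sum_jv_j^2=\Big(1+\frac{2L}\ell\Big)\mathbb E\,v_{J_i}^2 .$$
Summing over people,
$$\mathbb E\sum_i(q_i-B_i)^2\le\Big(2+\frac{4L}\ell\Big)\mathcal E+8.\tag{3}$$

*Step 3: the loss.* Let $k$ be broad, let $A$ be the first $k$ people treated, and let $A^*$ be an optimal set of size $k$. Everyone in $A\setminus A^*$ has $\beta_i\le c_k<\bar c$. By (2),
$$R_k\le\sum_{i\in A^*\setminus A}B_i-\sum_{i\in A\setminus A^*}B_i\le R_k^B .$$
Lemma A.2 and (3) finish the proof. ∎

**Proof of Corollary 1.** We use the chain rule for Bayesian mixtures (as in Yang and Barron 1999) and an approximate information projection (Csiszár 1975).

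Let $\pi_f$ be the likelihood of all $N$ outcomes given the characteristics when the effect function is $f$. For a finitely supported prior, let $\bar\pi$ be the mixture of these likelihoods, and let the learner be the posterior mean. Its successive predictive probabilities multiply to $\bar\pi$ in any treatment order. Given the characteristics and past outcomes, the next person's outcome has mean $\theta+\beta$. Writing $\mathrm{kl}$ for the Bernoulli divergence and $\theta_i=\theta(X_i)$, Pinsker's inequality gives
$$2\mathcal E\le\mathbb E\sum_i\mathrm{kl}(\theta_i+\beta_i,\;\theta_i+\hat\beta_i)=\mathbb E\log\frac{\pi_\beta}{\bar\pi}.\tag{4}$$

(a) Under the uniform prior, $\bar\pi\ge\pi_\beta/|\mathcal F|$.

(b) Average the estimator over its own randomness, and clip its treated probabilities to $[\kappa,1-\kappa]$. Neither operation increases $r_n(\beta)$. Let $\nu$ be the conditional distribution of outcomes obtained by predicting person $n+1$ from people $1,\dots,n$, for $n=0,\dots,N-1$. Since $\mathrm{kl}(x,y)\le(x-y)^2/\{y(1-y)\}$,
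$$\mathbb E\log\frac{\pi_\beta}{\nu}\le\frac{1}{\kappa(1-\kappa)}\sum_{n<N}r_n(\beta).\tag{5}$$

Consider all finite mixtures $\bar\pi$ over functions $f$ with $\kappa\le\theta+f\le1-\kappa$. Put
$$\Phi(\bar\pi)=\mathbb E\sum_{y\in\{0,1\}^N}\bar\pi(y)\log\frac{\bar\pi(y)}{\nu(y)}\ge0,$$
where the expectation is over the characteristics. Choose $\bar\pi$ within $\kappa^N/4$ of the infimum. This choice does not depend on $\beta$.

For an admissible $\beta$, let $\varphi(t)=\Phi((1-t)\bar\pi+t\pi_\beta)$. Every likelihood involved is at least $\kappa^N$, so $\varphi''\le2\kappa^{-N}$. If $\varphi'(0)<-1$, then $\varphi(\kappa^N/2)<\varphi(0)-\kappa^N/4$, contradicting the choice of $\bar\pi$. Hence, under $\beta$,
$$\mathbb E\log\frac{\bar\pi}{\nu}=\varphi'(0)+\Phi(\bar\pi)\ge-1 .$$
Subtracting this from (5) and using (4) proves the claim. ∎

**Proof of Proposition 1.** Fix an arrival $i$, and condition on the current estimate, $Z_i$, and $s_{i1}$. Extend the updates through all $M$ steps and use the notation above. The step $J_i$ is still uniform.

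Let $n\le M$ be the largest index with $p_{n-1}\ge c$. It exists because $p_0\ge1>c$, and the person is treated exactly when $J_i\le n$. Put $D=e_n+2L/M$. For $j\le n$ we have $b_j\ge b_n\ge c-D$. If $n<M$, then $p_n<c$, so $b_j\le c+D$ for $j>n$.

By (2), a wrong decision therefore costs at most $D$ and requires $|b_{J_i}-c|\le D$. At most $2DM/\ell+1$ steps satisfy this condition. The conditional expected loss is thus at most
$$\frac{2D^2}{\ell}+\frac DM\le C\Big(e_n^2+\frac1N\Big).$$
Lemma A.1 gives $\mathbb E\,e_n^3\le6L\,\mathbb E[(\hat\beta_i-\beta_i)^2\mathbf 1\{i\text{ treated}\}]$. Summing over arrivals and applying Hölder's inequality bounds the total by $C\{N^{1/3}(6L\mathcal E)^{2/3}+1\}$. The argument for Corollary 1(a) applies with the likelihoods restricted to treated people. ∎

### A.3 Proofs for Section 4

**Proof of Proposition 2.** Let the experiment treat $n$ people. Average the $n$ posterior means formed just before their outcomes are observed. Each is independent of the next person, so the argument for Corollary 1(a) and Jensen's inequality bound the average's mean squared error by $d/(2n)$.

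Score everyone outside the experiment by this estimate. For the analysis only, score the $n$ subjects by their true effects. By Lemma A.2, this ranking has average loss at most $C(1+Nd/n)$. Moving the subjects to the front replaces at most $n$ recipients at any capacity, which costs at most $2n$. The stated choice of $n$ gives the first claim. For a free experiment, $n=N$ and nobody is moved. ∎

**Populations for Theorem 2.** Let $\theta=0.3-0.1s$ and $g(s)=0.3-0.2s$. With probability $1/2$, a person has a *reference* profile with effect $g(s)$. The remaining probability is split equally among finitely many other profiles, with effects $g(s)+a_z(s)$. Here $|a_z|\le0.05$ and $a_z$ is $0.1$-Lipschitz. Treated probabilities lie in $[0.25,0.65]$.

**Lemma A.3 (Capacity and price).** *In these populations, suppose $\mathbb P(\beta(X)>c)=k/N$ and $c\in[0.1+\eta,\,0.3-\eta]$ for some $\eta>0$. Every policy that treats $k$ people has $\mathbb ER_k\ge\mathbb E\,T(c)-C$, where $C$ depends only on $\eta$.*

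*Proof.* For a treated set $A$ of size $k$, we have $T(c)=\sum_i(\beta_i-c)_++kc-\sum_{i\in A}\beta_i$. Hence $R_k=T(c)-T^*(c)$, where $T^*$ refers to the optimal set. With $n(y)=\#\{i:\beta_i>y\}$,
$$T^*(c)=\int_c^1(n(y)-k)_+\,dy+\int_0^c(k-n(y))_+\,dy .$$
The reference profile ensures that $|\mathbb P(\beta(X)>y)-k/N|\ge\min\{|y-c|,\eta\}$. By Hoeffding's inequality, each integrand has expectation at most $\sqrt N\exp(-2N\min\{|y-c|,\eta\}^2)$. The integral of this bound is at most a constant. ∎

**Proof of Theorem 2(a) and (b).** We use Assouad's method. Arrange $2d$ nonreference profiles in $d$ pairs. For $\sigma\in\{-1,1\}^d$, give the two profiles of pair $j$ the offsets $0.04\pm\sigma_j\psi(s)$, where $0\le\psi\le\epsilon\le0.005$ and $\psi$ is $0.1$-Lipschitz.

Fix $u=k/N\in[0.48,0.52]$, and put $s_0=u+0.1$ and $c=g(s_0)+0.04$. Suppose $\psi=\epsilon$ on $|s-s_0|\le5\epsilon$. The paired profiles cross $c$ at depths $s_0\pm5\epsilon$, and the reference profile crosses it at $u-0.1$. So $\mathbb P(\beta(X)>c)=u$ for every $\sigma$.

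*A common bound.* Suppose the policy uses only the outcomes of a set $O$ chosen before any outcome is seen. Let $H_j=\sum\psi(S_i)^2$, summed over the members of $O$ in pair $j$. We claim that if
$$\mathbb E\sum_jH_j\le\frac d{176}\qquad\text{and}\qquad m:=\frac{5N\epsilon}{2d}\ge16,\tag{6}$$
then $\mathbb E\,T(c)\ge N\epsilon^2/13$ for uniformly random $\sigma$.

Let $W_j$ count those of the $N$ candidates who are in pair $j$ and have $|S_i-s_0|\le5\epsilon/2$. Each has an effect at least $\epsilon/2$ from $c$, and changes sides when $\sigma_j$ flips. For any treated set, pair $j$'s contributions to $T(c)$ under the two signs therefore sum to at least $\epsilon W_j/2$.

The count $W_j$ is binomial with mean $m$, so $\mathbb P(W_j<m/2)\le1/4$ by Chebyshev's inequality. By Markov's inequality, $\sum_j\mathbb P(H_j>1/44)\le d/4$. In expectation, at least $d/2$ pairs thus have both $W_j\ge m/2$ and $H_j\le1/44$.

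Condition on the characteristics, the policy's randomness, and the other signs. For such a pair, the divergence between the outcome distributions under the two signs is at most $4H_j/(0.25\cdot0.75)\le22H_j\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Averaged over its sign, the pair contributes at least
$$\frac12\cdot\frac12\cdot\frac{\epsilon W_j}2\ge\frac{\epsilon m}{16}.$$
The total is at least $d\epsilon m/32\ge N\epsilon^2/13$, as claimed.

In each application below, $\epsilon\le0.005$ and $m\ge16$ once $N/d$ is large enough.

*Part (a).* Let $O$ contain all $2N$ people, which can only help the policy. For the average bound, take $\psi\equiv\epsilon$ with $\epsilon^2=d/(176N)$. Then $\mathbb E\sum_jH_j=N\epsilon^2$, so (6) holds for every $k$ in the range. Apply Lemma A.3 and average over $k$ and $\sigma$.

For a fixed capacity, take $\psi(s)=\min\{\epsilon,(1.5\epsilon-0.1|s-s_0|)_+\}$. Then $\mathbb E\sum_jH_j\le30N\epsilon^3$, so (6) holds with $\epsilon^3=d/(5280N)$. The loss is at least $N\epsilon^2/13-C$.

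*Part (b).* Let $\psi$ be zero up to depth $0.45$, equal to $\epsilon$ from depth $0.55$ on, and linear in between. Set $\epsilon^2=\sqrt{d/N}/176$. Add to the class one function in which every nonreference profile has offset $-0.04$.

Let $O$ be the first wave, whose distribution is the same under every function in the class. Let $t$ be its expected number of nonreference people with depth above $0.45$. Under the added function, the population cutoff is $g(u+0.1)$, and each of these people is at least $0.006$ below it. If $t\ge\sqrt{Nd}$, Lemma A.3 gives loss at least $0.006\sqrt{Nd}-C$ under that function. Otherwise $\mathbb E\sum_jH_j\le t\epsilon^2\le d/176$, so the loss under a random $\sigma$ is at least $N\epsilon^2/13-C$.

Put prior weight $1/2$ on the added function and spread the rest evenly over $\sigma$. The expected loss is then at least $\gamma\sqrt{Nd}-C$ for every $k$ in the range, and hence on average. ∎

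**Proof of Theorem 2(c).** The construction hides a good option among many bad ones, as in the star-number bounds of Foster et al. (2021). Arrange the nonreference profiles in $d$ blocks of $K=\lfloor\sqrt{N/d}\rfloor$. Each has offset $-0.04$, except that a block may contain one *hidden* profile with offset zero. The class has $(K+1)^d\le N^d$ members. Independently across blocks, let there be no hidden profile with probability $1/2$, and otherwise choose it uniformly.

Let $\lambda\in[1/2,1]$ be the total probability of the reference and hidden profiles. For $u=k/N\in[u_1,u_2]$, the population cutoff is $c=g(u/\lambda)$, which lies in $[g(2u_2),g(u_1)]$. Put $\eta=\min\{0.04-0.4u_2,\;0.1u_1\}>0$. Everyone with offset $-0.04$ is at least $\eta$ below $c$. Everyone in a hidden profile with depth at most $u_1/2$ is at least $\eta$ above it.

Fix a block and the states of all other blocks, and first suppose the block has no hidden profile. If the policy treats at least $K/4$ of its members in expectation, the block contributes at least $\eta K/4$ to $\mathbb E\,T(c)$.

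Otherwise, a uniformly chosen profile in the block has a treated member with probability at most $1/4$. Its number of people with depth at most $u_1/2$ is binomial with mean $m=Nu_1/(4dK)\ge u_1K/4$. For large $N/d$, this number is at least $m/2$ with probability at least $3/4$. So with probability at least $1/2$, the profile has at least $m/2$ such people and nobody in it is treated. This event has the same probability when that profile is the hidden one, because the policy never sees any of its outcomes. The block then contributes at least $\eta m/4$ in expectation.

Either way, the block's contribution under the prior is at least a constant times $K$. Summing over blocks and applying Lemma A.3 gives loss at least $\gamma\sqrt{Nd}-C$ for every $k$ in the range, and hence on average. ∎

*Abrupt declines.* Modify the last construction so that the offset $-0.04$ applies only beyond depth $0.3$, and take $k/N\in[0.3+u_1,\,0.3+u_2]$. With $\rho=0.01$, these capacities are broad with high probability, and only the upper bound in Assumption 1 fails. Lemma A.3 still holds, since its proof does not use the Lipschitz condition. People at depth at most $0.3$ have the same effects under every function in the class. The proof above, with depths shifted by $0.3$ and applied to the remaining people, gives the same bound $\gamma\sqrt{Nd}-C$.
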